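# Separating Eluder Dimension from Generalized Rank by Matrix Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kamath, Foster and Srebro showed that parities on $d$ bits have eluder dimension at most $d$, although every generalized linear representation of them with a monotone activation has dimension at least $2^{d/2}-1$. The difficulty in their theorem lies in Forster's lower bound on sign rank, which they cite and whose standard proof puts a family of vectors in radial isotropic position. We give a short, self-contained proof of the separation with the same constants. It rescales the rows and columns of a representing matrix until the absolute values of its entries are doubly stochastic, and then computes one trace. Apart from the existence of a maximum on a compact set, the rank bound uses only elementary linear algebra and the AM–GM and Cauchy–Schwarz inequalities.

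## 1 Introduction

The **eluder dimension** of Russo and Van Roy [16] controls the regret of many algorithms for bandits and reinforcement learning. The standard classes with small eluder dimension are generalized linear models. Li, Kamath, Foster and Srebro [11] asked whether these are essentially the only ones, and their main separation [11, Theorem 6] shows that they are not. Parities on $d$ bits have eluder dimension at most $d$. Their **$\sigma$-rank**, the dimension needed to write them as a generalized linear model with activation $\sigma$, is at least $2^{d/2}-1$ for monotone $\sigma$.

The upper bound is easy. The lower bound is a brief reduction to a theorem of Forster [7]: a real matrix with the sign pattern of an $N\times N$ Hadamard matrix has rank at least $\sqrt N$. Conversely, a bound on $\sigma$-rank for all monotone activations and all scales implies a bound on sign rank, so this difficulty has to be faced. This suggests the following question.

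> **Question 1.** Can the separation be proved at full strength, without the geometry behind Forster's theorem?

The answer is "yes". Multiplying rows and columns by positive numbers changes neither the signs nor the rank of a matrix. We may therefore assume that a matrix $A$ with sign pattern $H$ has all its absolute row and column sums equal to $1$. Such a matrix has operator norm at most $1$, so

$$
N=\sum_{i,j}|A_{ij}|=\operatorname{tr}(H^\top A)\le \operatorname{rank}(A)\,\|H\|.
$$

For parities, $\|H\|=\sqrt N$, and the bound follows.

### 1.1 Main contributions

Section 2 recalls the definitions of eluder dimension and star number. Our contribution comes in two steps, neither of which relies on a cited result.

1. In Section 3, we prove Forster's spectral bound by row and column scaling (Proposition 1). This includes a one-paragraph proof that the balanced matrix exists (Lemma 2).
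2. In Section 4, we deduce the separation of Li et al. (Theorem 3), with their constants and for every nondecreasing activation.

The simplification is in the first step; the second essentially follows [11]. For completeness, Section 5 also proves the characterization of combinatorial eluder dimension from [11] directly. That argument is classical, and we claim no novelty for it.

### 1.2 Related work

**Bounds on eluder dimension.** We use the variant of eluder dimension due to Foster et al. [8]. The upper bound for parities appears in both [11] and Mou, Wen and Chen [14]. Hanneke [9] gives further relations between eluder dimension, star number and other combinatorial parameters.

**Lower bounds on sign rank.** The methods based on VC dimension and monochromatic rectangles give at most $O(\log N)$ for $N\times N$ matrices; see the overview by Bindua et al. [3, Section 1.3]. Forster [7] obtained $\sqrt N$ through radial isotropic position, which also arises in the work of Barthe [2]. A streamlined proof of the isotropy theorem is given in [15]. Recent accounts [3, 4] still present the spectral bound through Forster's geometric method. We compare the two proofs at the end of Section 3.

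**Matrix scaling.** Lemma 2 is a form of Sinkhorn's theorem [18]. Proving that theorem by optimization is a classical idea [13]. The use of AM–GM to show that normalization increases a potential appears, with the permanent as the potential, in Linial, Samorodnitsky and Wigderson [12]. The norm estimate we use is Schur's test [17].

The closest antecedent in method is the work of Barak, Dvir, Wigderson and Yehudayoff [1]. They use scaling to bound the rank of a matrix from its pattern of *zeros*, and they credit an earlier use of scaling to Codenotti, Pudlák and Resta [5]. They also report that scaling replaced a variant of Forster's lemma in an earlier version of their own argument. To our knowledge, the derivation of the *sign* rank bound from doubly stochastic scaling has not appeared before.

## 2 Eluder dimension and star number

We follow the notation of [11].

**Definition 1.** Let $\mathcal F\subseteq(\mathcal X\to\mathbb R)$ and $\varepsilon\ge0$. The **exact eluder dimension** $\underline{\mathsf{Edim}}(\mathcal F,\varepsilon)$ is the supremum of the $m$ for which some $f^\star\in\mathcal F$ and some $(x_1,f_1),\dots,(x_m,f_m)\in\mathcal X\times\mathcal F$ satisfy

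$$
|f_i(x_i)-f^\star(x_i)|>\varepsilon
\quad\text{and}\quad
\sum_{j<i}\bigl(f_i(x_j)-f^\star(x_j)\bigr)^2\le\varepsilon^2
\qquad\text{for all } i\in[m]. \tag{1}
$$

The **exact star number** $\underline{\mathsf{Sdim}}(\mathcal F,\varepsilon)$ is defined in the same way, with the sum taken over $j\ne i$.

The condition for star number is the more restrictive one, so $\underline{\mathsf{Sdim}}(\mathcal F,\varepsilon)\le\underline{\mathsf{Edim}}(\mathcal F,\varepsilon)$.

## 3 Generalized rank

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

**Definition 2.** Let $\sigma:\mathbb R\to\mathbb R$ and $R>0$. The **$\sigma$-rank** $\sigma\text{-}\mathsf{rk}(\mathcal F,R)$ is the least $n$ admitting maps $\phi:\mathcal X\to\mathbb R^n$ and $w:\mathcal F\to\mathbb R^n$ with

$$
\|\phi(x)\|\le1,\qquad \|w(f)\|\le R,\qquad f(x)=\sigma(\langle w(f),\phi(x)\rangle)
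$$

for all $x\in\mathcal X$ and $f\in\mathcal F$. It is infinite if there is no such $n$. Its minimum over all nondecreasing $1$-Lipschitz $\sigma$ is denoted $\mathcal M_0\text{-}\mathsf{rk}(\mathcal F,R)$.

Our lower bound on $\sigma$-rank comes from the following statement about matrices.

**Proposition 1** (Forster's bound [7]). *Let $H\in\{-1,1\}^{N\times N}$, and let $M$ be a real matrix of rank $r$ with $H_{ij}M_{ij}>0$ for all $i,j$. Then $r\ge N/\|H\|$.*

The proof begins by replacing $M$ with a balanced matrix.

**Lemma 2** (cf. Sinkhorn [18]). *For $H$, $M$ and $r$ as above, there is a real matrix $A$ of rank at most $r$ such that $H_{ij}A_{ij}\ge0$ for all $i,j$, and every row and column of $(|A_{ij}|)$ sums to $1$.*

*Proof.* Consider the set

$$
K:=\Bigl\{A\in\mathbb R^{N\times N}\ :\ \operatorname{rank}(A)\le r,\quad H_{ij}A_{ij}\ge0\ \text{ for all } i,j,\quad \sum_{i,j}|A_{ij}|=N\Bigr\}.
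$$

It is bounded, and it is closed because the rank condition is the vanishing of all minors of order $r+1$. Choose $A\in K$ maximizing $\prod_{i,j}|A_{ij}|$. The maximum is positive, since $K$ contains a positive multiple of $M$.

The row sums $s_i:=\sum_j|A_{ij}|$ are therefore positive, and their average is $1$. Dividing each row $i$ by $s_i$ gives another member of $K$ and divides the product by $(s_1\cdots s_N)^N$. Maximality forces $s_1\cdots s_N\ge1$. By the equality case of AM–GM, every $s_i$ equals $1$. The same argument applies to the columns of the same maximizer $A$. $\square$

*Proof of Proposition 1.* Take $A$ from Lemma 2. For every $u\in\mathbb R^N$, Cauchy–Schwarz gives

$$
\|Au\|^2=\sum_i\Bigl(\sum_jA_{ij}u_j\Bigr)^2
\le\sum_i\Bigl(\sum_j|A_{ij}|\Bigr)\Bigl(\sum_j|A_{ij}|u_j^2\Bigr)
=\|u\|^2,
$$

where the last step uses first the row sums and then the column sums. Choose an orthonormal basis $v_1,\dots,v_N$ of $\mathbb R^N$ whose last $N-r$ vectors lie in the kernel of $A$. Computing the trace in this basis,

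$$
N=\sum_{i,j}H_{ij}A_{ij}=\operatorname{tr}(H^\top A)=\sum_{k=1}^r\langle Hv_k,Av_k\rangle\le r\,\|H\|. \qquad\square
$$

**Discussion of prior work.** The standard proof of Proposition 1 has four steps.

1. Factor $M_{ij}=\langle a_i,b_j\rangle$ in $\mathbb R^r$, and perturb the $a_i$ into general position.
2. Find an invertible $T$ such that the unit vectors $\hat a_i=Ta_i/\|Ta_i\|$ satisfy $\sum_i\hat a_i\hat a_i^\top=(N/r)I$.
3. Transform the $b_j$ by $T^{-\top}$, normalize them, and show that the average margin is at least $1/r$.
4. Bound the average margin above by $\|H\|/N$.

Most of the work is in step 2. It is an optimization over a noncompact group of matrices, and one must show both that $T$ does not degenerate and that an optimal $T$ gives isotropy. Without a hypothesis such as general position, the required $T$ need not exist.

Our proof keeps Forster's idea of normalizing the matrix and pairing it with $H$, but it needs no factorization, perturbation or isotropy. Degeneration is excluded because the product vanishes whenever an entry does, and optimality is analyzed by one scalar inequality. We do not recover the isotropy theorem itself, which has other uses.

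## 4 Eluder dimension versus generalized rank

We can now answer Question 1.

**Theorem 3** (Li et al. [11, Theorem 6]). *Let $d\ge1$ and $\mathcal X=\{-1,1\}^d$, and let $\mathcal F^\oplus$ consist of the parities $f_S(x)=\prod_{i\in S}x_i$ for $S\subseteq[d]$.*

*(i) For every $R>0$ and every nondecreasing $\sigma$, we have $\sigma\text{-}\mathsf{rk}(\mathcal F^\oplus,R)\ge2^{d/2}-1$. In particular, $\mathcal M_0\text{-}\mathsf{rk}(\mathcal F^\oplus,R)\ge2^{d/2}-1$.*

*(ii) For every $\varepsilon\ge0$, we have $\underline{\mathsf{Sdim}}(\mathcal F^\oplus,\varepsilon)\le\underline{\mathsf{Edim}}(\mathcal F^\oplus,\varepsilon)\le d$.*

*Proof.* **Part (i).** Put $N=2^d$ and $H_{x,S}=f_S(x)$. For $S\ne S'$, flipping a fixed coordinate in $S\triangle S'$ shows that $\sum_xf_S(x)f_{S'}(x)=0$. Hence $H^\top H=NI$ and $\|H\|=\sqrt N$.

Given a representation in dimension $n$, let $Z_{x,S}=\langle w(f_S),\phi(x)\rangle$, so that $\sigma(Z_{x,S})=H_{x,S}$. Since $\sigma$ is nondecreasing, each entry of $Z$ at which $H$ is $-1$ is strictly smaller than each entry at which $H$ is $1$. Choose $t$ strictly between these two finite sets of numbers. The matrix $(Z_{x,S}-t)$ has sign pattern $H$ and rank at most $n+1$. Proposition 1 gives $n+1\ge\sqrt N$.

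**Part (ii).** The first inequality was noted in Section 2. For the second, take a sequence satisfying (1) with $m\ge1$. The first condition in (1) gives $f_i(x_i)\ne f^\star(x_i)$ and $\varepsilon<2$. Any disagreement contributes $4>\varepsilon^2$ to the sum in (1), so $f_i(x_j)=f^\star(x_j)$ for all $j<i$.

The parities form a group $G_0$ of order $2^d$ under pointwise multiplication. Let $G_i$ be the subgroup of parities equal to $1$ at $x_1,\dots,x_i$. Then $f_if^\star\in G_{i-1}\setminus G_i$, so $|G_i|\le|G_{i-1}|/2$. It follows that $1\le|G_m|\le2^{d-m}$, and so $m\le d$. $\square$

## 5 Relationships between combinatorial measures

Li et al. also characterize the eluder dimension of binary-valued classes. This result is independent of Theorem 3.

**Definition 3.** Fix $\mathcal F\subseteq(\mathcal X\to\{-1,1\})$ and $f^\star\in\mathcal F$. Call $(x_1,f_1),\dots,(x_m,f_m)\in\mathcal X\times\mathcal F$ an **eluder sequence** if each $f_i$ differs from $f^\star$ at $x_i$ and agrees with it at all earlier points. An eluder sequence is

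- a **star sequence** if each $f_i$ agrees with $f^\star$ at all later points (cf. [10]);
- a **threshold sequence** if each $f_i$ differs from $f^\star$ at all later points.

The suprema of the lengths of these three kinds of sequence are $\mathsf{Edim}_{f^\star}(\mathcal F)$, $\mathsf{Sdim}_{f^\star}(\mathcal F)$ and $\mathsf{Tdim}_{f^\star}(\mathcal F)$.

**Theorem 4** (cf. [11, Theorem 8]). *With $s=\mathsf{Sdim}_{f^\star}(\mathcal F)$ and $t=\mathsf{Tdim}_{f^\star}(\mathcal F)$,*

$$
\max\{s,t\}\le\mathsf{Edim}_{f^\star}(\mathcal F)\le2^{s+t}-1\le4^{\max\{s,t\}}.
$$

The proof in [11] builds a two-colored graph and cites the classical bound on Ramsey numbers [6]. The textbook halving proof of that bound can instead be run on the sequence itself.

*Proof.* The lower bound is immediate from Definition 3. For the upper bound, assume that $s$ and $t$ are finite, and start with an eluder sequence of length $m$. Repeat the following until the list is empty. Select and remove its first pair $(x,f)$. Split the remaining pairs $(x',f')$ into an "agree" part and a "differ" part, according to whether $f(x')=f^\star(x')$. Keep only the larger part, breaking ties arbitrarily, and give its label to $(x,f)$.

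The selected pairs labeled "agree" form a star sequence, and those labeled "differ" form a threshold sequence. So there are at most $s+t$ rounds. A round takes a list of length $\ell$ to one of length $\ell'$ with $\ell+1\le2(\ell'+1)$. Hence $m+1\le2^{s+t}$. $\square$
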